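# Chattering with Recycled Innovations: Fractional Brownian Limits for Simulation-Based Estimators of Nonlinear Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recycling the innovations of a simulator is the standard remedy for chattering. We show that chattering can survive it in smooth and stable models, and we derive the resulting limit theory. We study nonlinear vector autoregressions with a bounded smooth transition map and additive innovations having a positive density, under synchronization, irreducibility and non-degeneracy conditions. The criterion must depend to first order on the simulated moments, as in misspecified overidentified moment matching. Let $\kappa$ be the positive root of the moment Lyapunov function. If $\kappa<2$, the simulation error converges, after local rescaling, to a fractional Brownian field with Hurst index $\kappa/2$. With $N$ simulated periods, the minimizer over a fixed neighborhood of the optimum then has exact rate $N^{-1/(4-\kappa)}$ and a non-Gaussian limit. If $\kappa>2$, root-$N$ normality holds. Every exponent strictly between $1/4$ and $1/2$ occurs in one explicit model. For $\kappa<2$ and a smooth population criterion, a regression-based Newton method converges strictly faster than the exact minimizer.

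**Keywords:** Chattering; common random numbers; simulated moments; Lyapunov exponents; fractional Brownian motion.
**JEL classification:** C13; C15; C32; C61.

## 1 Introduction

Many dynamic models are estimated by minimizing a function $F(\theta)$ that can only be approximated by simulation. When fresh innovations are drawn at each $\theta$, the approximation $\hat F_N$ chatters. McFadden (1989) and Gouriéroux and Monfort (1996) therefore recommend drawing the innovations once and recycling them. This is meant to deliver stochastic equicontinuity, on which the usual asymptotic theory rests (Pakes and Pollard, 1989).

Martinoli, Seri and Corsi (2024) propose a generalized inexact Newton method (GINM), in which derivatives come from a local polynomial regression. To motivate it, they raise two questions that they do not answer. How does chattering affect the asymptotic distribution of the minimizer of $\hat F_N$? And how do numerical derivatives behave on a chattering function? Like most of the literature, they regard both problems as absent once stochastic equicontinuity holds.

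We answer both questions for a class of models in which the problems are not expected to arise. The transition map is smooth and bounded, the state is uniformly ergodic, the innovations are recycled, and paths forget their initial conditions exponentially fast. Stochastic equicontinuity holds.

The mechanism is the following. Two paths whose parameters differ by $\delta$ usually stay within $O(\delta)$ of each other. Occasionally, a run of locally expanding steps drives them far apart. These episodes have frequency of order $\delta^\kappa$, for a stability index $\kappa$ defined in Section 3.2. If $\kappa<2$, they dominate the variance of the increments of $\hat F_N$.

We make three contributions. They require the assumptions of Section 4.1. In particular, the results for $\kappa<2$ require the derivative of the criterion with respect to the moments to be non-zero at the optimum.

First, we identify the shape of the chatter. For $0<\kappa<2$, the rescaled error $\hat F_N-F$ converges to a fractional Brownian field with Hurst index $\kappa/2$. The dimensions of the state and of the parameter are arbitrary.

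Second, we obtain the asymptotic distribution of the local minimizer. It is root-$N$ normal if $\kappa>2$. If $\kappa<2$, its rate is $N^{-1/(4-\kappa)}$ and its limit is not Gaussian. A misspecified simulated moments estimator based on $n$ observations then fails to be root-$n$ consistent whenever $N=o(n^{2-\kappa/2})$. This includes the usual choice of $N$ proportional to $n$, and no inflation of the covariance matrix repairs it.

Third, for $\kappa<2$ we find the step sizes at which numerical derivatives break down. We also show that GINM, run on the same recycled innovations, has a strictly faster rate than exact minimization.

Section 2 fixes the notation and Section 3 describes the problem and earlier work. The limit theorems are in Section 4, their algorithmic consequences in Section 5 and examples in Section 6. Section 7 concludes, and Section 8 contains the proofs.

## 2 Notation and Preliminary Results

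We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an operator or Hilbert norm, and $\operatorname{Lip}$ for a Lipschitz constant. Gradient and Hessian are $\dot F$ and $\ddot F$. The closed ball of radius $\delta$ around $\theta^\star$ is $\Theta(\delta)$. Weak convergence is denoted by $\Rightarrow$. The constants $c,C>0$ and $\beta\in(0,1)$ may change from line to line. A function $\psi$ is $\kappa$-homogeneous if $\psi(tv)=|t|^\kappa\psi(v)$ for all real $t$.

A semigroup of invertible $d\times d$ matrices satisfies *condition i-p* if it preserves no finite union of non-zero proper subspaces and contains a matrix with a simple eigenvalue of strictly largest modulus. For a law $\mu$ on invertible matrices, set
$$(\mu y)(v):=\int y(Mv)\,\mu(\mathrm dM),\qquad k_\mu(p):=\lim_j\Big(\int\|M\|^p\,\mathrm d\mu^{*j}\Big)^{1/j}.$$
The next result is taken from Guivarc'h and Le Page (2016, Theorems A and B$^\alpha$). For $d=1$ it is the classical renewal theorem.

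**Lemma 1.** *Suppose that the closed semigroup generated by the support of $\mu$ satisfies condition i-p if $d\ge2$, and that $\ln|M|$ is non-arithmetic if $d=1$. Suppose that $k_\mu(\kappa)=1$ and $k_\mu<1$ on $(0,\kappa)$ for some $\kappa>0$, and that, for some $\tau>0$,*
$$\int(1+\|M\|^\kappa)\max(\|M\|,\|M^{-1}\|)^\tau\,\mathrm d\mu<\infty .$$
*Then there is a continuous $\kappa$-homogeneous function $\psi$, positive off the origin, with $\mu\psi=\psi$. Moreover, there is a Radon measure $\nu$ on $\mathbb R^d\setminus\{0\}$ such that*
$$\lim_{t\downarrow0}t^{-\kappa}\sum_{j\ge0}(\mu^jy)(tv)=\psi(v)\int y\,\mathrm d\nu$$
*for every $v\neq0$ and every even continuous $y$ with compact support in $\mathbb R^d\setminus\{0\}$.*

## 3 Description of the Problem

### 3.1 The Simulated Objective Function

Let $\theta$ range over an open set $\Theta\subset\mathbb R^K$. The model, with state in $\mathbb R^d$, is
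$$X_t(\theta)=Z_t(\theta)+\varepsilon_t,\qquad Z_{t+1}(\theta)=f(X_t(\theta),\theta),\qquad Z_0(\theta)=z_0 .$$
The same i.i.d. innovations $\varepsilon_t$ are used for every $\theta$. We denote by $\varphi^n_\theta$ the random map $Z_0\mapsto Z_n$ on $\mathbb R^d$. We fix a closed ball $\mathcal Z$ of positive radius containing $z_0$ and the range of $f$.

Fix $\ell\ge0$ and put $\mathbf X_t:=(X_t,\dots,X_{t+\ell})$. For a vector $g$ of moment functions, let $m(\theta)$ be the stationary mean of $g(\mathbf X_t(\theta))$, and define
$$\hat m_N(\theta):=\frac1N\sum_{t=0}^{N-1}g(\mathbf X_t(\theta)),\qquad \hat F_N(\theta):=\Phi(\theta,\hat m_N(\theta)),\qquad F(\theta):=\Phi(\theta,m(\theta)).$$
The target $\theta^\star$ is a local minimizer of $F$. We write $a(\theta):=\nabla_m\Phi(\theta,m(\theta))$ and $a:=a(\theta^\star)$.

The method of simulated moments (MSM) corresponds to $\Phi=(m-b)'\Omega(m-b)$, with $\Omega$ positive definite. There $a\ne0$ exactly when the model does not match the moments $b$ perfectly at $\theta^\star$. Minimizing a simulated long-run cost corresponds to $\Phi=m$ and $a=1$.

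### 3.2 The Stability Index

Let $A(x):=\partial_xf(x,\theta^\star)$ and $B(x):=\partial_\theta f(x,\theta^\star)$. Along the path with parameter $\theta^\star$ and $Z_0=z$, put $\mathbf A_n:=A(X_{n-1})\cdots A(X_0)$. The moment Lyapunov function and the stability index are
$$\Lambda(p):=\lim_n\frac1n\ln\sup_{z\in\mathcal Z}\mathbb E\|\mathbf A_n\|^p,\qquad \kappa:=\sup\{p>0:\Lambda(p)<0\},$$
with $\sup\emptyset=0$. The limit exists by submultiplicativity, and $\Lambda$ is convex with $\Lambda(0)=0$.

We study stable models, those with $\kappa>0$. Their top Lyapunov exponent is negative. If $\Lambda$ is finite and $\kappa<\infty$, then $\kappa$ is its only positive root. The case $\kappa>2$ is mean-square stability of the linearized dynamics.

### 3.3 Relation with Other Results

Duffie and Singleton (1993) prove consistency and asymptotic normality of MSM for correctly specified Markov models. Santos (2010) proves consistency for monotone ones. Under correct specification $a=0$, so our results do not conflict with theirs.

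Misspecified moment estimators are root-$n$ normal for smooth moments (Hall and Inoue, 2003). For discontinuous moments they can have the cube-root rate of Kim and Pollard (1990), as shown by Hong and Li (2024). Minimizers of fractional Brownian motion with drift arise in McKeague and Sen (2010), where the data are themselves rough. Forneron (2023) takes a Hölder modulus for the moments as an assumption. In these works roughness is an input. Here the primitives are smooth, and both the exponent and the limit field are derived from the dynamics.

Power laws for the separation of synchronized paths were described heuristically by Pikovsky (1992). Baxendale and Stroock (1988) relate the two-point motion of a stochastic flow to $\Lambda$, and we borrow their use of homogeneous martingales. Our limiting constant is an analogue of Goldie's (1991) constant for the recursions of Kesten (1973). A related matching of scales gives the singularity of Derrida and Hilhorst (1983), proved by Genovese, Giacomin and Greenblatt (2017). Exploding pathwise gradients are documented by Metz et al. (2021). To our knowledge, neither the fractional limit of a simulated objective nor the rate $N^{-1/(4-\kappa)}$ has been obtained before.

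Finally, step sizes for numerical derivatives are studied by L'Ecuyer and Yin (1998) and Hong, Mahajan and Nekipelov (2015). The gain from higher-order smoothing is an idea found in Polyak and Tsybakov (1990) and Horowitz (1992).

## 4 Theoretical Results

### 4.1 Assumptions

**Reg** The functions $f$ and $g$ are bounded, with bounded continuous first and second derivatives, and $\Phi$ is of class $\mathcal C^2$. The innovations have a positive $\mathcal C^1$ density $q$ with $\int|\nabla q|<\infty$.

**Opt** $F$ is of class $\mathcal C^2$ near $\theta^\star$, $\dot F(\theta^\star)=0$, and $\ddot F(\theta^\star)$ is positive definite.

**Col** For every $\eta>0$, some finite sequence of innovation values gives $\operatorname{diam}\varphi^n_{\theta^\star}(\mathcal Z)<\eta$.

**Irr** For some $\gamma_0>0$, $\sup_{z\in\mathcal Z}\mathbb E\|A(z+\varepsilon_0)^{-1}\|^{\gamma_0}<\infty$. If $d\ge2$, the semigroup generated by the invertible matrices $A(x)$ satisfies condition i-p.

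**Dep** (i) There are no continuous functions $k,w$ such that, identically at $\theta^\star$,
$$a'g(\mathbf X_0)=k(\varepsilon_1,\dots,\varepsilon_\ell)+w(X_0,\dots,X_{\ell-1})-w(X_1,\dots,X_\ell).$$
(ii) If $s\ne0$, no vector $v$ satisfies $A(x)v+B(x)s=v$ for all $x$.

*Remark 1.* Assumption **Col** holds, for instance, if $\|A\|\le c<1$ on some translate of $\mathcal Z$. It provides control over all parameters at once, which random systems can otherwise lack (Gorodetski and Kleptsyn, 2021). For $\ell=0$, **Dep** (i) says that $a'g$ is not constant. Part (ii) excludes parameters that merely translate the state.

### 4.2 The Shape of the Chatter

**Theorem 1.** *Assume **Reg**, **Col**, **Irr**, **Dep** and $0<\kappa<2$. There is a continuous $\kappa$-homogeneous function $V$ on $\mathbb R^K$, positive off the origin, with the following property. If $\delta_N\to0$ and $N\delta_N^\kappa/\ln^6N\to\infty$, then*
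$$\sqrt N\,\delta_N^{-\kappa/2}\Big[(\hat F_N-F)(\theta^\star+\delta_Ns)-(\hat F_N-F)(\theta^\star)\Big]\Rightarrow W(s)$$
*in the topology of uniform convergence on compact sets. Here $W$ is the continuous centered Gaussian field with $W(0)=0$ and $\mathbb E(W(s)-W(s'))^2=V(s-s')$.*

*Remark 2.* Along each line through the origin, $W$ is a multiple of fractional Brownian motion with Hurst index $\kappa/2$. Formula (8.7) gives $V$. The moments and the criterion affect it only through a multiplicative constant, so no choice satisfying **Reg** and **Dep** changes the roughness.

### 4.3 Asymptotic Distribution of the Minimizer

Put $\bar\kappa:=\min(\kappa,2)$ and $r_N:=N^{-1/(4-\bar\kappa)}$. For a sufficiently small fixed $\delta_0>0$, consider any estimator $\hat\theta_N\in\Theta(\delta_0)$ with
$$\hat F_N(\hat\theta_N)\le\min_{\Theta(\delta_0)}\hat F_N+o_{\mathbb P}(1)\big(r_N^2+|\hat\theta_N-\theta^\star|^2\big).\tag{4.1}$$
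Exact minimizers qualify.

**Theorem 2.** *Assume **Reg**, **Opt**, **Col** and (4.1).*

*(i) If $0<\kappa<2$ and **Irr** and **Dep** hold, then*
$$N^{1/(4-\kappa)}(\hat\theta_N-\theta^\star)\Rightarrow\operatorname*{arg\,min}_{s\in\mathbb R^K}\Big\{\tfrac12s'\ddot F(\theta^\star)s+W(s)\Big\}.$$
*The minimizer on the right is almost surely unique and non-zero, and it is not Gaussian.*

*(ii) If $2<\kappa\le\infty$, then for a positive semidefinite matrix $\Sigma$,*
$$\sqrt N(\hat\theta_N-\theta^\star)\Rightarrow\mathcal N\big(0,\ddot F(\theta^\star)^{-1}\Sigma\ddot F(\theta^\star)^{-1}\big).$$

The next result allows for sampling error in the observed moments.

**Corollary 1.** *Let the assumptions of Theorem 2 (i) on the model hold for $\Phi=(m-b)'\Omega(m-b)$. Let $\hat b_n=b+O_{\mathbb P}(n^{-1/2})$, and let $N\to\infty$ with $N=o(n^{2-\kappa/2})$. Then the minimizer over $\Theta(\delta_0)$ of $(\hat m_N-\hat b_n)'\Omega(\hat m_N-\hat b_n)$ has the limit in Theorem 2 (i). In particular, $\sqrt n$ times its distance from $\theta^\star$ diverges in probability.*

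## 5 Computational Aspects

### 5.1 Numerical Derivatives

**Corollary 2.** *Assume **Opt** and the conditions of Theorem 1, including those on $\delta_N$. Consider central difference quotients of $\hat F_N$ at $\theta^\star$, with step $\delta_N$, in a direction $s\neq0$. The first quotient is consistent for $s'\dot F(\theta^\star)$ if and only if $N\delta_N^{2-\kappa}\to\infty$. The second is consistent for $s'\ddot F(\theta^\star)s$ if and only if $N\delta_N^{4-\kappa}\to\infty$.*

Within this range of steps, a Newton–Raphson routine recovers the curvature of $F$ only if its step is much larger than the estimation error $r_N$.

### 5.2 The Regression-Based Newton Method

Fix $D\ge2$ and points $x_1,\dots,x_P$ in the unit ball of $\mathbb R^K$, such that no non-zero polynomial of degree at most $D$ vanishes at all of them. At iteration $i$, GINM fits such a polynomial $\tilde F_i$ by least squares to the values of $\hat F_N$ at the points $\theta^{(i)}+\rho x_j$. It then sets
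$$\theta^{(i+1)}=\theta^{(i)}-\big[\ddot{\tilde F}_i(\theta^{(i)})\big]^{-1}\dot{\tilde F}_i(\theta^{(i)}).$$
We use the same innovations at all points and iterations.

**Theorem 3.** *Assume **Reg**, **Opt**, **Col**, **Irr** and $0<\kappa<2$, and let $F$ be of class $\mathcal C^{D+1}$ near $\theta^\star$. Take $\rho=N^{-1/(2D+2-\kappa)}$. There is $\delta_1>0$ such that, for $\theta^{(0)}\in\Theta(\delta_1)$, the iterates are well defined with probability tending to one, and*
$$\sup_{i\ge\ln N}|\theta^{(i)}-\theta^\star|=O_{\mathbb P}\big(N^{-D/(2D+2-\kappa)}\big).$$

*Remark 3.* Since $(D-1)(2-\kappa)>0$, this rate is strictly faster than the exact rate in Theorem 2 (i). Its exponent tends to $1/2$ as $D$ grows. The method uses $O(\ln N)$ evaluations of $\hat F_N$.

## 6 Applications

**Example 1.** Consider
$$X_{t+1}=\theta\sin X_t+\varepsilon_{t+1},\qquad 0<\theta<2,$$
where $\varepsilon_t$ is the sum of a uniform variable on $[-\pi,\pi]$ and an independent standard Gaussian. Modulo $2\pi$, the $X_t$ are independent and uniform. Hence, with $U$ uniform,
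$$\Lambda(p)=p\ln\theta^\star+\ln\mathbb E|\cos U|^p .$$
The quantity $(\mathbb E|\cos U|^p)^{1/p}$ increases from $1/2$ to $1/\sqrt2$ as $p$ goes from $0$ to $2$, and equals $2/\pi$ at $p=1$.

An innovation that centers an interval at $\pi/2$ multiplies its length by at most $\theta^\star/2$. This gives **Col**, while **Irr** and **Dep** (ii) are immediate.

Take $g(x)=(\cos(x/2),\cos(x/3))'$. The components of $m(\theta)$ are positive multiples of the Bessel functions $J_0(\theta/2)$ and $J_0(\theta/3)$, so $\dot m\ne0$. Take $\Phi=|m-b|^2$, with $b-m(\theta^\star)$ small, non-zero and orthogonal to $\dot m(\theta^\star)$. Then **Reg**, **Opt** and **Dep** (i) hold, and Theorem 2 gives the following.

| $\theta^\star$ | $\kappa$ | Rate | Limit |
|---|---|---|---|
| $(0,\sqrt2)$ | $>2$ | $N^{-1/2}$ | Gaussian |
| $(\sqrt2,2)$ | decreases from $2$ to $0$ | $N^{-1/(4-\kappa)}$ | minimizer of fractional Brownian motion plus a parabola |
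| $\pi/2$ | $1$ | $N^{-1/3}$ | scaled Chernoff distribution |

**Example 2.** Consider a network of $d$ agents, with $f(x,\theta)=\tanh(\Gamma x+\theta)$ coordinatewise and non-degenerate Gaussian innovations. Let $\Gamma$ be invertible with no zero entry. Then $A(x)=E\Gamma$ and $B(x)=E$, where $E$ ranges over the diagonal matrices with entries in $(0,1]$. Saturation of $\tanh$ gives **Col** and **Dep** (ii), and the Gaussian tails give the moment condition in **Irr**.

When $E$ is near a coordinate projection of rank one, $E\Gamma$ has a simple dominant eigenvalue. Suppose that a finite union of proper subspaces were invariant. By connectedness, $E\Gamma\mathcal V$ would not depend on $E$ for any member $\mathcal V$ of maximal dimension. These members would then be coordinate subspaces permuted by $\Gamma$, which is impossible. So **Irr** holds. The theorems apply to any criterion satisfying the remaining assumptions, according to the value of $\kappa$.

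## 7 Conclusions

In the models studied here, recycled innovations and stochastic equicontinuity do not guarantee classical asymptotics. When the criterion depends to first order on the simulated moments, the dividing line is mean-square stability. Below that line, one dynamical index determines the roughness of the objective, the rate of its minimizer and the admissible differentiation steps.

We do not treat $\kappa=0$, $\kappa=2$, unbounded transition maps or degenerate innovations. The radius in Theorem 3 uses the value of $\kappa$, and we do not claim that the resulting rate is minimax.

## 8 Proofs

Throughout, **Reg** and **Col** hold, $\kappa\notin\{0,2\}$, and **Irr** holds if $\kappa<2$. We set $p:=3\kappa/4$ if $\kappa<2$, and we fix $2<p'<p<\kappa$ otherwise. The parameter is omitted when it equals $\theta^\star$. The constant $L\ge1$ bounds the first derivatives of $f$. Innovations are indexed by $\mathbb Z$, with natural filtration $\mathcal F_t$, and $\boldsymbol\varepsilon_t:=(\varepsilon_t,\dots,\varepsilon_{t+\ell})$. Finally,
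$$q_0(x):=\tfrac12\min_{z\in\mathcal Z}q(x-z)>0,\qquad\alpha:=\int q_0 .$$

### 8.1 Preliminary Lemmas

The first lemma combines a global collapse with local stability, as in Flandoli, Gess and Scheutzow (2017).

**Lemma 2.** *There are $\delta_0>0$ and $0<p_0\le\min(1,p)$ such that, for all $n$ and all compact sets $E\subset\mathbb R^d$ and $T\subset\Theta(\delta_0)$:*

*(a) $\mathbb E\sup_{\theta\in\Theta(\delta_0)}\operatorname{Lip}(\varphi_\theta^n)^{p_0}\le C\beta^n$;*

*(b) $\mathbb E(\operatorname{diam}\varphi^n(E))^p\le C\beta^n(\operatorname{diam}E)^p$;*

*(c) $\mathbb E(\operatorname{diam}\{\varphi^n_\theta(z_0):\theta\in T\})^p\le C(\operatorname{diam}T)^p$.*

*Proof.* One step is $L$-Lipschitz and maps into $\mathcal Z$, so we may work on $\mathcal Z$. Since $\Lambda(p)<0$ and the second derivatives are bounded, there are $n_0$ and $r>0$ such that
$$l(z):=\sup_{|y-z|\le r}\|\partial\varphi^{n_0}(y)\|\quad\text{satisfies}\quad\sup_{z\in\mathcal Z}\mathbb E\,l(z)^p\le\tfrac12 .$$
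Let $\Pi_k$ be the product of these factors over $k$ successive blocks, along the path of one point of $E$. Then $2^k\Pi_k^p$ is a supermartingale. Put $d_k:=\operatorname{diam}\varphi^{kn_0}(E)$ and $\tau:=\inf\{k:d_k>r\}$. For $k\le\tau$, the map $\varphi^{kn_0}$ is $\Pi_k$-Lipschitz on $E$.

With probability at least $1/2$, $\Pi_k^p\le2^{1-k}$ for all $k$. If $d_0\le2^{-1/p}r$, this event implies $\tau=\infty$. By **Col** and positivity of $q$, the image of $\mathcal Z$ becomes this small with positive probability. Hence $\limsup n^{-1}\ln\operatorname{Lip}(\varphi^n|_{\mathcal Z})<0$ with positive probability. Kingman's theorem then gives $\mathbb E\ln\operatorname{Lip}(\varphi^n|_{\mathcal Z})<0$ for some $n$.

This Lipschitz constant is bounded, and $\operatorname{Lip}(\varphi^n_\theta-\varphi^n)\le C_n|\theta-\theta^\star|$. So $\mathbb E\sup_\theta\operatorname{Lip}(\varphi^n_\theta|_{\mathcal Z})^{p_0}<1$ for small $\delta_0$ and $p_0$. Independence of blocks gives (a).

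Next, $\mathbb E[d_k^p;\tau\ge k]\le2^{-k}d_0^p$, so $\mathbb P(\tau=j)\le2^{-j}(d_0/r)^p$. Applying (a) after $\tau$,
$$\mathbb Ed_k^p\le2^{-k}d_0^p+C\sum_{j\le k}2^{-j}d_0^p\beta^{k-j},$$
which gives (b).

Let $E_n$ be the set in (c), and let $\tilde\varphi$ be the map at $\theta^\star$ over the next $n_1$ steps. Then
$$\operatorname{diam}E_{n+n_1}\le\operatorname{diam}\tilde\varphi(E_n)+C_{n_1}\delta_0\operatorname{diam}E_n+C_{n_1}\operatorname{diam}T .$$
Choose $n_1$ large and then $\delta_0$ small. By (b), $x_n:=\mathbb E(\operatorname{diam}E_n)^p$ satisfies $x_{n+n_1}\le x_n/2+C(\operatorname{diam}T)^p$. This gives (c). QED

Let $Z^{[n]}_t(\theta)$ be the state at date $t$ of the path started from $z_0$ at date $t-n$. By (a), it converges uniformly on $\Theta(\delta_0)$ to a stationary solution $\bar Z_t(\theta)$, with
$$\mathbb E\sup_\theta|Z_t^{[n]}(\theta)-\bar Z_t(\theta)|\le C\beta^n.\tag{8.1}$$
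The chain rule writes $\partial_\theta Z_t^{[n]}$ as a sum whose terms are bounded by $L$ times the suprema in (a). These derivatives are therefore dominated by a variable with bounded $p_0$-th moment, and they converge uniformly. So $\bar Z_t$ is of class $\mathcal C^1$, and $J_t:=\partial_\theta\bar Z_t(\theta^\star)$ satisfies
$$J_{t+1}=A(\bar X_t)J_t+B(\bar X_t),\qquad\bar X_t:=\bar Z_t+\varepsilon_t .$$
By Fatou's lemma, (c) holds for $\bar Z_t$ and $\mathbb E\|J_t\|^p<\infty$.

The next lemma is the usual martingale approximation.

**Lemma 3.** *The function $m$ is of class $\mathcal C^1$, and*
$$g(\mathbf X_t)-m(\theta)=\xi_\theta(Z_t,\boldsymbol\varepsilon_t)+w_t-w_{t+1},\qquad\mathbb E[\xi_\theta(Z_t,\boldsymbol\varepsilon_t)\mid\mathcal F_{t+\ell-1}]=0 .$$
*Here $w_t$ is a function of $(\theta,Z_t,\boldsymbol\varepsilon_t)$. Both $\xi$ and $w_t$ are bounded. Their first derivatives in $(\theta,z)$ are bounded and uniformly continuous, uniformly in the innovations.*

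*Let $\zeta^\star(z):=a'\xi(z,\boldsymbol\varepsilon_0)\in L^2$. Under **Dep** (i), the kernel of $\partial\zeta^\star(z)$ is a proper subspace $\mathcal K$ that does not depend on $z$.*

*Proof.* Let $R_\theta$ be the operator on bounded functions with kernel $q(y-f(x,\theta))-q_0(y)$. It has norm $1-\alpha$, and it is $\mathcal C^1$ in $\theta$ because $\nabla q$ is integrable. The invariant law of $X_t$ is $q_0(I-R_\theta)^{-1}$. Put $\bar g_\theta(x):=\mathbb E[g(\mathbf X_0)\mid X_0=x]$. Then $m$ is $\mathcal C^1$, and so is
$$H_\theta(z):=\int\big[(I-R_\theta)^{-1}(\bar g_\theta-m(\theta))\big](x)\,q(x-z)\,\mathrm dx .$$
The function in brackets has zero integral against $q_0$. Hence $H_\theta(z)=\mathbb E[g(\mathbf X_0)-m+H_\theta(Z_1)\mid Z_0=z]$. It follows that
$$G_\theta(\mathbf X_0):=\sum_{k=0}^\ell\mathbb E[g(\mathbf X_k)-m\mid\mathbf X_0]+H_\theta(f(X_\ell,\theta))$$
satisfies $G_\theta(\mathbf X_0)-\mathbb E[G_\theta(\mathbf X_1)\mid\mathbf X_0]=g(\mathbf X_0)-m$. Take $w_t:=\mathbb E[G_\theta(\mathbf X_t)\mid\mathcal F_{t+\ell-1}]$ and $\xi_\theta:=G_\theta(\mathbf X_t)-w_t$. The regularity claims follow from these formulas.

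If $\ell\ge1$, then $\xi$ depends on $(z,\varepsilon_0)$ only through $z+\varepsilon_0$, which has full support. So $\mathcal K$ does not depend on $z$. If $\mathcal K=\mathbb R^d$, then $a'\xi$ is a function of $\varepsilon_1,\dots,\varepsilon_\ell$, contrary to **Dep** (i).

If $\ell=0$, then $v\in\mathcal K$ if and only if the derivative of $a'G$ along $v$ is constant. That constant is zero because $G$ is bounded. If $\mathcal K=\mathbb R^d$, then $a'G$ and hence $a'g$ are constant. QED

### 8.2 Separation of Nearby Paths

In this subsection $\kappa<2$. We study in turn the linearized dynamics, two paths with the same parameter, and two paths with different parameters. Let $v_n:=\mathbf A_nv$, and let $\mathcal P$ be the transition operator of $(Z_n,v_n)$ on $\mathcal Z\times\mathbb R^d$. Put $\tau_r:=\inf\{n:|v_n|>r\}$.

**Lemma 4.** *There is a continuous function $\Psi(z,v)$, $\kappa$-homogeneous in $v$, with $\mathcal P\Psi=\Psi$ and $c|v|^\kappa\le\Psi\le C|v|^\kappa$. Moreover:*

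*(a) $\mathbb P(\tau_r<\infty)\ge c(|v|/r)^\kappa$ if $|v|\le r$. For all $v$ and all $r,\gamma>0$,*
$$\sum_n\mathbb P(|v_n|>r)\le C(|v|/r)^\kappa,\qquad\sum_n\mathbb E\big[|v_n|^{\kappa+\gamma};|v_n|\le r\big]\le C_\gamma r^\gamma|v|^\kappa.\tag{8.2}$$

*(b) Let $\omega$ be continuous and even in $v$, with $|\omega|\le C\min(1,|v|^{\kappa+\gamma})$ for some $\gamma>0$. Then $U:=\sum_n\mathcal P^n\omega$ satisfies $|U|\le C|v|^\kappa$, and $t^{-\kappa}U(z,tv)\to c_\omega\Psi(z,v)$ as $t\downarrow0$, for a constant $c_\omega$.*

*Proof.* We use regeneration to reduce to independent matrices. Write $\mathcal P=\mathcal Q+\mathcal R$, where
$$\mathcal Q\omega(v):=\int q_0(x)\,\omega(f(x),A(x)v)\,\mathrm dx$$
does not depend on $z$. The operator $\mathcal R^n$ is expectation with the weight $\prod_{j<n}(1-q_0(X_j)/q(\varepsilon_j))$, whose mean is $(1-\alpha)^n$.

Choose a compact set that $\varepsilon_0$ misses with probability at most $(4L^{\kappa+1})^{-2}$. On this set, each factor of the weight is at most some $\beta_1<1$. Distinguishing whether half of the innovations miss it, we get, for $0<p_1\le\kappa+1$,
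$$\mathbb E\big[\text{weight}\cdot\|\mathbf A_n\|^{p_1}\big]\le2^{-n}+\beta_1^{n/2}\sup_z\mathbb E\|\mathbf A_n\|^{p_1}.$$
By **Irr**, $\Lambda$ is finite, so it is continuous at $\kappa$ and vanishes there. The bound is therefore summable for all $p_1$ up to some $\bar p>\kappa$. Thus $\mathcal G:=\sum_n\mathcal R^n$ satisfies $\mathcal G|\cdot|^{p_1}\le C|\cdot|^{p_1}$ for $p_1\le\bar p$.

On functions of $v$ alone, $\mathcal Q\mathcal G$ acts as a measure $\mu$ on invertible matrices. Its mass is $\alpha\sum_n(1-\alpha)^n=1$. We have
$$\sum_n\mathcal P^n=\mathcal G\sum_{j\ge0}(\mathcal Q\mathcal G)^j.\tag{8.3}$$

We check the hypotheses of Lemma 1. The support of $\mu$ contains every invertible $A(x)$, which gives condition i-p. If $d=1$, then $|A|$ is continuous and non-constant, because $f$ is bounded and $A\ne0$ almost everywhere. So $\ln|M|$ is non-arithmetic.

We already know that $\int\|M\|^{\bar p}\mathrm d\mu<\infty$. By the Cauchy–Schwarz inequality,
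$$\int\|M^{-1}\|^\tau\mathrm d\mu\le\sum_n(1-\alpha)^{n/2}\Big(\sup_z\mathbb E\|A(z+\varepsilon_0)^{-1}\|^{2\tau}\Big)^{(n+1)/2},$$
which is finite for small $\tau$. Hölder's inequality gives the moment condition.

Apply (8.3) to $|v|^{p_1}$, with $p_1\le\bar p$. It shows that $\sum_n\mathcal P^n|\cdot|^{p_1}$ is $O(|v|^{p_1})$ if and only if $\sum_j\mu^j|\cdot|^{p_1}$ is. Such a bound is equivalent to geometric decay of the terms: the sum $Y$ then satisfies $\mathcal PY=Y-|v|^{p_1}\le\beta Y$, and likewise for $\mu$. So $k_\mu(p_1)<1$ if and only if $p_1<\kappa$. By continuity, $k_\mu(\kappa)=1$.

Take $\psi$ from Lemma 1 and set $\Psi:=\mathcal G\psi$. Then $\psi\le\Psi\le C|v|^\kappa$ and $\mathcal P\Psi=\mu\psi+(\mathcal G-I)\psi=\Psi$.

(a) Since $\Lambda(\kappa/2)<0$, we have $\sum_n\mathbb E|v_n|^{\kappa/2}\le C|v|^{\kappa/2}$ and $v_n\to0$ almost surely. This gives the first bound in (8.2) when $|v|>r$.

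If $|v|\le r$, the martingale $\Psi(Z_n,v_n)$ stopped at $\tau_r$ is bounded, and $r<|v_{\tau_r}|\le Lr$. So $\mathbb P(\tau_r<\infty)$ lies between two multiples of $(|v|/r)^\kappa$. The strong Markov property completes the first bound. Summation over dyadic shells gives the second.

(b) We may assume that $\kappa+\gamma\le\bar p$. By (8.3), $U=\mathcal G\omega+\mathcal Gy$, where $y:=\sum_j\mu^j\tilde\omega$ and $\tilde\omega:=\mathcal Q\mathcal G\omega$. Both $\mathcal G\omega$ and $\tilde\omega$ are continuous, even and bounded by $C\min(1,|v|^{\kappa+\gamma})$.

On non-negative functions of $v$ we have $\sum_j\mu^j\le\sum_n\mathcal P^n$. So (8.2) gives $|y|\le C|v|^\kappa$. It also shows that the part of $\tilde\omega$ outside $\eta\le|v|\le1/\eta$ contributes at most $C(\eta^\gamma+\eta^\kappa)|v|^\kappa$ to $y$. Apply Lemma 1 to a continuous truncation of $\tilde\omega$ and let $\eta\downarrow0$. This gives $t^{-\kappa}y(tv)\to c_\omega\psi(v)$. Dominated convergence under $\mathcal G$ concludes. QED

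Now let $\zeta$ be a bounded Lipschitz map from $\mathbb R^d$ to a Hilbert space. Define
$$h(z,z'):=\|\zeta(z)-\zeta(z')\|^2,\qquad u(z,z'):=\sum_{n\ge0}\mathbb E\,h(\varphi^n(z),\varphi^n(z')),$$
and $U(z,v):=u(z+v/2,z-v/2)$.

**Lemma 5.** *We have $u(z,z')\le C|z-z'|^\kappa$. There is $c_\zeta\ge0$ such that $t^{-\kappa}U(z,tv)\to c_\zeta\Psi(z,v)$ as $t\downarrow0$, uniformly on compact subsets of $\mathcal Z\times\mathbb R^d$. Under **Dep** (i), $c_{\zeta^\star}>0$.*

*Proof.* By Lemma 2 (b), $u\le C\min(1,|z-z'|^p)$. Since $\sqrt u$ is a pseudometric,
$$|u(y_1,y_2)-u(y_1',y_2')|\le\Big(\sqrt{u(y_1,y_1')}+\sqrt{u(y_2,y_2')}\Big)\Big(\sqrt{u(y_1,y_2)}+\sqrt{u(y_1',y_2')}\Big).\tag{8.4}$$
Conditioning on the first innovation gives
$$U(z,v)=O(|v|^2)+\int q(x-z)\,u\big(f(x+v/2),f(x-v/2)\big)\,\mathrm dx.\tag{8.5}$$
The function $\mathcal PU$ is the same integral with arguments $f(x)\pm A(x)v/2$. These differ from the arguments in (8.5) by $O(|v|^2)$. By (8.4), $\omega:=U-\mathcal PU$ is $O(|v|^2+|v|^{3p/2})$ near zero.

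Because $\kappa<2$ and $3p/2=9\kappa/8$, the function $\omega$ satisfies the hypotheses of Lemma 4 (b) for some $\gamma>0$. Also $\mathcal P^nU\to0$, so $U=\sum_n\mathcal P^n\omega$. This gives pointwise convergence, and the bound on $u$ for $z,z'\in\mathcal Z$. One step of the dynamics extends the bound to $\mathbb R^d$.

Inserting this bound in (8.4) shows that $t^{-\kappa}U(z,tv)$ is locally equicontinuous in $v$. By (8.5), for bounded $v$, its change between $z$ and $z'$ is at most $Ct^{2-\kappa}+C|z-z'|$. So the convergence is locally uniform.

We prove that $c_{\zeta^\star}>0$ by improving a lower bound twice.

*Step 1: a quadratic bound.* Suppose that the quadratic form $\sum_{j<d}\mathbb E\|\partial\zeta^\star(Z_j)v_j\|^2$ vanishes at some $(z,v)$ with $v\ne0$. Then every product of fewer than $d$ matrices $A(x)$, including the empty product, maps $v$ into $\mathcal K$. The span of these images is invariant, by a dimension count, and so equals $\mathbb R^d$. This contradicts Lemma 3. Compactness and a first-order expansion give $r_1>0$ such that
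$$u(z,z')\ge c|z-z'|^2\qquad\text{for }z,z'\in\mathcal Z,\ |z-z'|\le r_1 .$$

*Step 2: the exponent $p_2:=\kappa+\gamma/2$.* Uniformly in $z$ and $|v|=1$, we have $\mathbb E|v_n|^\kappa\ge c$, because $\mathcal P\Psi=\Psi$, and $\mathbb E|v_n|^{\kappa/2}\to0$. By Hölder's inequality, there is $n_2$ with $\mathbb E|v_{n_2}|^{p_2}\ge2$ uniformly.

Let $\Delta_k$ be the distance after $kn_2$ steps between the paths started at $z\pm v/2$. Linearize at their midpoint, and take $r_2\le L^{-n_2}r_1$ small. Then $\Delta_k^{p_2}$ is a bounded submartingale until $\Delta_k$ exceeds $r_2$. Since $\Delta_k\to0$ almost surely, it exceeds $r_2$ with probability at least $c|v|^{p_2}$. At that time Step 1 gives $u\ge cr_2^2$. By the strong Markov property,
$$U(z,v)\ge c|v|^{p_2}\qquad\text{for }|v|\le r_2 .$$

*Step 3: the exponent $\kappa$.* Let $|v|\le r\le r_2/L$. Stopping the linear chain at $\tau_r$ and using Lemma 4 (a) and Step 2,
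$$U(z,v)=\mathbb E[U(Z_{\tau_r},v_{\tau_r});\tau_r<\infty]+\mathbb E\sum_{n<\tau_r}\omega(Z_n,v_n)\ge(cr^{\gamma/2}-Cr^\gamma)|v|^\kappa .$$
The factor is positive for small $r$. QED

**Lemma 6.** *For $\delta\le\delta_0$ and $\theta,\theta'\in\Theta(\delta)$,*
$$\mathbb E|\bar Z_0(\theta)-\bar Z_0(\theta')|^2\le C\delta^{\kappa/2}|\theta-\theta'|^{\kappa/2}.\tag{8.6}$$
*Under **Dep**, as $\delta\downarrow0$,*
$$\delta^{-\kappa}\,\mathbb E\big\|\zeta^\star(\bar Z_0(\theta^\star+\delta s))-\zeta^\star(\bar Z_0(\theta^\star+\delta s'))\big\|^2\to V(s-s'),$$
*where*
$$V(s):=c_{\zeta^\star}\,\mathbb E\big[\Psi(\bar Z_1,J_1s)-\Psi(\bar Z_1,A(\bar X_0)J_0s)\big]\tag{8.7}$$
*is continuous, $\kappa$-homogeneous and positive off the origin.*

*Proof.* Put $Z:=\bar Z_0(\theta)$ and $Z':=\bar Z_0(\theta')$. Advance both by one step with the parameter $\theta^\star$, obtaining $Y:=f(Z+\varepsilon_0)$ and $Y':=f(Z'+\varepsilon_0)$. The definition of $u$ and stationarity give
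$$\mathbb Eh(Z,Z')=\mathbb E\big[u(Z,Z')-u(Y,Y')\big]=\mathbb E\big[u(\bar Z_1(\theta),\bar Z_1(\theta'))-u(Y,Y')\big].$$
The points $\bar Z_1(\theta)$ and $Y$ differ by $O(\delta)$, as do $\bar Z_1(\theta')$ and $Y'$. By (8.4) and Lemma 5, the last integrand is bounded in absolute value by
$$C\delta^{\kappa/2}\big(|Z-Z'|+|\theta-\theta'|\big)^{\kappa/2}.$$
Taking for $\zeta$ the projection onto $\mathcal Z$ and using Lemma 2 (c) gives (8.6).

Now take $\zeta=\zeta^\star$, $\theta=\theta^\star+\delta s$ and $\theta'=\theta^\star+\delta s'$. Since $p>\kappa/2$, the same bound makes $\delta^{-\kappa}$ times the integrand uniformly integrable. Almost surely,
$$\frac{\bar Z_1(\theta)-\bar Z_1(\theta')}\delta\to J_1(s-s'),\qquad\frac{Y-Y'}\delta\to A(\bar X_0)J_0(s-s'),$$
and both midpoints tend to $\bar Z_1$. Lemma 5 gives the limit (8.7).

Passing to the limit in (8.4), and using $c_{\zeta^\star}>0$,
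$$|\Psi(z,v)-\Psi(z,v')|\le C|v-v'|^{\kappa/2}(|v|+|v'|)^{\kappa/2}.\tag{8.8}$$
So $V$ is continuous by dominated convergence. It is clearly homogeneous and non-negative.

Suppose that $V(s)=0$ for some $s\ne0$. Define
$$\chi(z,y):=\mathbb E\,\Psi\big(f(z+\varepsilon_0),A(z+\varepsilon_0)y+B(z+\varepsilon_0)s\big)-\Psi(z,y).$$
By $\mathcal P\Psi=\Psi$ and (8.8), $|\chi(z,y)|\le C(1+|y|)^{\kappa/2}$ and
$$|\chi(z,y)-\chi(z,y')|\le C(1+|y|+|y'|)^{\kappa/2}\min(1,|y-y'|^{\kappa/2}).$$
Put $y_n:=J_ns$, so that $\mathbb E\chi(\bar Z_n,y_n)=0$. Put also $y_n^0:=y_n-\mathbf A_ny_0$, which solves the same recursion from zero. Hölder's inequality, with exponents $3/2$ and $3$, gives
$$|\mathbb E\chi(\bar Z_n,y_n^0)|\le C\big(\mathbb E|\mathbf A_ny_0|^{\kappa/2}\big)^{1/3}\le C\beta^n .$$
So $\mathbb E\Psi(\bar Z_n,y^0_n)=\sum_{k<n}\mathbb E\chi(\bar Z_k,y_k^0)$ is bounded. Since $y_n^0\Rightarrow y_0$, Fatou's lemma yields $\mathbb E|y_0|^\kappa<\infty$.

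Let $y_0'$ be a conditionally independent copy of $y_0$ given $\bar Z_0$, independent of $(\varepsilon_t)_{t\ge0}$. Let $y_n'$ follow the same recursion. Both $y_n$ and $y_n'$ have the law of $y_0$. Hence $|y_n-y_n'|^\kappa=|\mathbf A_n(y_0-y_0')|^\kappa$ is uniformly integrable, and it tends to zero almost surely. But its mean is at least $c\,\mathbb E|y_0-y_0'|^\kappa$, because $\mathcal P\Psi=\Psi$. Therefore $y_0=y_0'$, that is, $y_0=\upsilon(\bar Z_0)$ for a measurable function $\upsilon$.

By stationarity, $\upsilon(f(x))=A(x)\upsilon(z)+B(x)s$ for almost every value $z$ of $\bar Z_0$ and Lebesgue-almost every $x$. As $A(x)$ is invertible almost everywhere, $\upsilon(\bar Z_0)$ equals a constant $v$ almost surely. Then $A(x)v+B(x)s=v$ for all $x$, contrary to **Dep** (ii). QED

### 8.3 Proofs of the Limit Theorems

For $\kappa>2$, Lemma 2 (c) gives (8.6) with $\bar\kappa$ in place of $\kappa$. Take $k_N$ to be a large multiple of $\ln N$, so that (8.1) is $O(N^{-3})$ at $n=k_N$. Define
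$$S_N(\theta):=N^{-1/2}\sum_{t<N}a(\theta)'\xi_\theta\big(Z_t^{[k_N]}(\theta),\boldsymbol\varepsilon_t\big).$$
The summands are stationary, bounded, $(k_N+\ell)$-dependent martingale differences.

Call a sequence of random functions $R_N$ *tame* if $\sup_{\Theta(\delta_0)}|R_N|=O_{\mathbb P}(1)$ and $\sup_{\Theta(\delta_N)}|R_N-R_N(\theta^\star)|=o_{\mathbb P}(1)$ whenever $\delta_N\to0$.

**Lemma 7.** *(a) Let $0<\eta\le1$ and $0<\delta\le\delta_0$. If $\kappa<2$, put $b_N:=1$. If $\kappa>2$, suppose that $\delta\ge N^{-1/2}$ and put $b_N:=\delta N^{1/p'}$. There is an event $\mathcal E$, of probability at least $1-CN^{-c}$, such that*
$$\mathbb E\Big[1_{\mathcal E}\sup_{\theta,\theta'\in\Theta(\delta),\,|\theta-\theta'|\le\eta\delta}|S_N(\theta)-S_N(\theta')|\Big]\le C\delta^{\bar\kappa/2}\eta^{\bar\kappa/5}+Cb_NN^{-1/2}\ln^3N .$$

*(b) $\hat F_N-F=N^{-1/2}S_N+N^{-1}R_N$, with $R_N$ tame.*

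*Proof.* (a) If $\kappa<2$, let $\mathcal E$ be the whole space. If $\kappa>2$, multiply the $t$-th summand by the indicator that $\operatorname{diam}\{Z_t^{[k_N]}(\theta):\theta\in\Theta(\delta)\}\le b_N$. This preserves the martingale property and the range of dependence. By Lemma 2 (c), all the indicators equal one on an event $\mathcal E$ of probability at least $1-CN^{1-p/p'}$.

In both cases, an increment of $S_N$ splits into two sums of independent blocks, each block bounded by $Ck_Nb_N/\sqrt N$. Suppose that $|\theta-\theta'|\le C2^{-j}\delta$. By orthogonality, (8.1) and (8.6), the total variance is at most
$$\sigma_j^2:=C\delta^{\bar\kappa}2^{-j\bar\kappa/2}+CN^{-3}.$$
By Bernstein's inequality, the expected maximum of $C4^{jK}$ such increments is at most
$$C\sigma_j\sqrt{j+1}+C(j+1)k_Nb_N/\sqrt N .$$
Chain through $2^{-j}\delta$-nets, from $j=\lfloor\log_2(1/\eta)\rfloor$ to $j=j_1:=\lceil C_1\ln N\rceil$. The sum of these maxima is within the stated bound.

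The derivative bound after (8.1) controls the remaining oscillation. Its expectation is at most $C\sqrt N\,2^{-j_1p_0}$, which is $O(N^{-2})$ for $C_1$ large.

(b) Sum the identity in Lemma 3. The boundary term $w_0-w_N$ is tame by Lemma 2 (c). Replacing $Z_t$ by $\bar Z_t$ changes the sum by a partial sum of a series of continuous functions, which converges uniformly almost surely by Lemma 2 (a). Replacing $\bar Z_t$ by $Z_t^{[k_N]}$ changes it by $o_{\mathbb P}(1)$, uniformly. Both changes are tame.

The proof of (a) also applies to each coordinate of $\xi_\theta$. So $\sqrt N(\hat m_N-m)$ is stochastically equicontinuous and tame. A second-order expansion of $\Phi$ then shows that $N[\hat F_N-F-a(\theta)'(\hat m_N-m)]$ is tame. QED

*Proof of Theorem 1.* Since $N\delta_N^\kappa\to\infty$, Lemma 7 (b) reduces the claim to the process
$$W_N(s):=\delta_N^{-\kappa/2}\big[S_N(\theta^\star+\delta_Ns)-S_N(\theta^\star)\big].$$
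By Lemma 7 (a), $W_N$ is asymptotically equicontinuous on compact sets.

Replace $a(\theta)'\xi_\theta$ by $a'\xi$, and $Z_t^{[k_N]}$ by $\bar Z_t$. This changes a summand by $O(\delta_N+N^{-3/2})=o(\delta_N^{\kappa/2})$ in $L^2$. By orthogonality and Lemma 6,
$$\mathbb E(W_N(s)-W_N(s'))^2\to V(s-s').$$
The covariances converge by polarization.

A linear combination of values of $W_N$ is a sum of $N$ terms, each bounded by $C(N\delta_N^\kappa)^{-1/2}=o(\ln^{-3}N)$. Group them in blocks of length $k_N^2$, separated by gaps of length $k_N+\ell$. By orthogonality, the gaps have vanishing total variance. The blocks are independent and uniformly $o(1)$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. QED

*Proof of Theorem 2.* Shrink $\delta_0$ so that $F(\theta)-F(\theta^\star)\ge c|\theta-\theta^\star|^2$ on $\Theta(\delta_0)$. Note that $r_N^2=N^{-1/2}r_N^{\bar\kappa/2}\ge N^{-1}$. By (4.1) and Lemma 7 (b), with probability tending to one,
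$$c|\hat\theta_N-\theta^\star|^2\le N^{-1/2}|S_N(\hat\theta_N)-S_N(\theta^\star)|+O_{\mathbb P}(r_N^2).$$
Restrict to an event of probability close to one on which the last term is at most $Cr_N^2$.

For $\delta\ge r_N$ and $\eta=1$, the bound in Lemma 7 (a) is $O(\delta^{\bar\kappa/2})$. By Markov's inequality, for large $j$ the event $2^{j-1}r_N<|\hat\theta_N-\theta^\star|\le2^jr_N$ has probability at most $C2^{-j(2-\bar\kappa/2)}+CN^{-c}$. There are $O(\ln N)$ such shells, so $\hat\theta_N-\theta^\star=O_{\mathbb P}(r_N)$.

(i) Theorem 1 applies with $\delta_N=r_N$, and gives
$$r_N^{-2}\big[\hat F_N(\theta^\star+r_Ns)-\hat F_N(\theta^\star)\big]\Rightarrow\tfrac12s'\ddot F(\theta^\star)s+W(s).$$
By self-similarity and Borell's inequality, for every $c_1>0$ and all large $R$,
$$\mathbb P\Big(\sup_{|s|\le2R}|W(s)|>c_1R^2\Big)\le\exp(-cR^{4-\kappa}).\tag{8.9}$$
So the limit process tends to infinity with $|s|$ and attains its minimum. A continuous Gaussian process whose increments all have non-zero variance has at most one minimizer, almost surely (Kim and Pollard, 1990, Lemma 2.6). The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives the convergence.

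Suppose that the minimizer is zero. Fix $s\neq0$ and $\lambda>1$, and put $t_i:=t\lambda^{-i}$. Then $t_i^{-\kappa/2}W(t_is)\ge-Ct^{2-\kappa/2}$ for $i=1,\dots,n$. The joint law of these Gaussian variables does not depend on $t$, and their correlations vanish as $\lambda\to\infty$. Letting $t\downarrow0$ and then $\lambda\to\infty$ bounds the probability by $2^{-n}$. So the minimizer is non-zero almost surely.

Its law is symmetric, hence not a point mass. By (8.9), its tails are lighter than those of any non-constant Gaussian vector.

(ii) Let $\dot\xi_t$ be the gradient at $\theta^\star$ of $\theta\mapsto a(\theta)'\xi_\theta(\bar Z_t(\theta),\boldsymbol\varepsilon_t)$. By Lemma 2 (c) with $p>2$, the difference quotients converge to it in $L^2$. So $(\dot\xi_t)$ is a stationary ergodic sequence of square-integrable martingale differences. Put $\Sigma:=\mathbb E\dot\xi_0\dot\xi_0'$. By orthogonality,
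$$\sqrt N\big[S_N(\theta^\star+s/\sqrt N)-S_N(\theta^\star)\big]-s'N^{-1/2}\sum_{t<N}\dot\xi_t\to0\quad\text{in }L^2 .$$
By Lemma 7 (a), the convergence holds in probability uniformly on compact sets. By Lemma 7 (b) and the martingale central limit theorem, the rescaled criterion converges to $\frac12s'\ddot F(\theta^\star)s+s'\mathcal N(0,\Sigma)$. The argmax theorem concludes. QED

*Proof of Corollary 1.* The condition on $N$ gives $\hat b_n-b=o_{\mathbb P}(r_N)$. Up to a constant, the two criteria differ by $2(b-\hat b_n)'\Omega\hat m_N(\theta)$. Moreover, $|\hat m_N(\theta)-\hat m_N(\theta')|\le C|\theta-\theta'|+O_{\mathbb P}(N^{-1/2})$ uniformly. Compare the estimator with an exact minimizer of $\hat F_N$, which is within $O_{\mathbb P}(r_N)$ of $\theta^\star$. This gives (4.1). The last claim holds because $\sqrt n\,r_N\to\infty$ and the limit has no atom at zero. QED

### 8.4 Proofs of the Computational Results

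*Proof of Corollary 2.* The difference quotients of $F$ converge to its derivatives. By Theorem 1, the simulation errors in the two quotients, multiplied by $(N\delta_N^{2-\kappa})^{1/2}$ and $(N\delta_N^{4-\kappa})^{1/2}$ respectively, converge to $(W(s)-W(-s))/2$ and $W(s)+W(-s)$. These have variances $2^{\kappa-2}V(s)$ and $(4-2^\kappa)V(s)$, both positive. QED

*Proof of Theorem 3.* The least squares fit is linear in the data and reproduces polynomials of degree $D$. Let $O(\theta)$ be the oscillation of $\hat F_N-F$ on the ball of radius $\rho$ around $\theta$. Subtracting the Taylor polynomial of $F$ and rescaling, the errors $\Delta_1$ and $\Delta_2$ of the fitted gradient and Hessian satisfy
$$\Delta_k(\theta)\le C\rho^{-k}\big(\rho^{D+1}+O(\theta)\big),\qquad k=1,2 .$$
Put $e_i:=|\theta^{(i)}-\theta^\star|$. When $e_i$ and $\Delta_2$ are small, the fitted Hessian has a bounded inverse. Expanding $\dot F$ then gives
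$$e_{i+1}\le C\big(e_i^2+\Delta_2(\theta^{(i)})e_i+\Delta_1(\theta^{(i)})\big).$$

We have $N^{-1/2}=\rho^{D+1-\kappa/2}$. Lemma 7, with $\delta=\delta_0$ and $\eta=2\rho/\delta_0$, bounds the oscillation by $O_{\mathbb P}(\rho^{D+1-3\kappa/10})$, uniformly on $\Theta(\delta_0/2)$. Since $D\ge2$ and $\kappa<2$, it follows that $\Delta_1=o_{\mathbb P}(\rho)$ and $\Delta_2=o_{\mathbb P}(1)$ uniformly there.

Take $\delta_1\le1/2$ small. With probability tending to one, $e_{i+1}\le e_i/2+\rho/4$ for all $i$. Hence $e_i\le\rho$ for all $i\ge\log_2(1/\rho)$.

On $\Theta(\rho)$, Lemma 7 with $\delta=2\rho$ improves the bound on the oscillation to $O_{\mathbb P}(N^{-1/2}\rho^{\kappa/2})=O_{\mathbb P}(\rho^{D+1})$. From then on, $e_{i+1}\le e_i/2+O_{\mathbb P}(\rho^D)$ uniformly in $i$. So $e_i\le2^{1-i}+O_{\mathbb P}(\rho^D)$. For $i\ge\ln N$, we have $2^{-i}\le N^{-1/2}\le\rho^D$. QED

## References

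P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probability Theory and Related Fields*, 80:169–215, 1988.

B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. *Journal of Physics A*, 16:2641–2654, 1983.

D. Duffie and K. J. Singleton. Simulated moments estimation of Markov models of asset prices. *Econometrica*, 61:929–952, 1993.

F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. *Probability Theory and Related Fields*, 168:511–556, 2017.

J.-J. Forneron. Noisy, non-smooth, non-convex estimation of moment condition models. arXiv:2301.07196, 2023.

G. Genovese, G. Giacomin, and R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices. *Communications in Mathematical Physics*, 351:923–958, 2017.

C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1:126–166, 1991.

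A. Gorodetski and V. Kleptsyn. Parametric Furstenberg theorem on random products of SL(2,ℝ) matrices. *Advances in Mathematics*, 378:107522, 2021.

C. Gouriéroux and A. Monfort. *Simulation-Based Econometric Methods*. Oxford University Press, 1996.

Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52:503–574, 2016.

A. R. Hall and A. Inoue. The large sample behaviour of the generalized method of moments estimator in misspecified models. *Journal of Econometrics*, 114:361–394, 2003.

H. Hong and J. Li. Rate-adaptive bootstrap for possibly misspecified GMM. *Econometric Theory*, 2024.

H. Hong, A. Mahajan, and D. Nekipelov. Extremum estimation and numerical derivatives. *Journal of Econometrics*, 188:250–263, 2015.

J. L. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60:505–531, 1992.

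H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

P. L'Ecuyer and G. Yin. Budget-dependent convergence rate of stochastic approximation. *SIAM Journal on Optimization*, 8:217–247, 1998.

M. Martinoli, R. Seri, and F. Corsi. Generalized optimization algorithms for complex models. LEM Working Paper 2024/18, Scuola Superiore Sant'Anna, 2024.

D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57:995–1026, 1989.

I. W. McKeague and B. Sen. Fractals with point impact in functional linear regression. *Annals of Statistics*, 38:2559–2586, 2010.

L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

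A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica*, 57:1027–1057, 1989.

A. S. Pikovsky. Statistics of trajectory separation in noisy dynamical systems. *Physics Letters A*, 165:33–36, 1992.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26:126–133, 1990.

M. S. Santos. Consistency properties of a simulation-based estimator for dynamic processes. *Annals of Applied Probability*, 20:196–213, 2010.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
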